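\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\erg}{\mathrm{erg}}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\gap}{\mathfrak{G}}
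\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multirate Douglas--Rachford methods and the proximal complexity
of each term of a convex-concave saddle-point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often each proximal mapping must be evaluated in order to solve a
bilinearly coupled saddle-point problem with $m$ convex terms, when linear
equations involving the coupling operator may be solved. To the $j$-th term we
attach two effective moduli $\alpha_j(t)$ and $\beta_j(t)$, which collect the
strong convexity and the smoothness that reach it through the coupling. For
every coupling matrix, the dimension-free deterministic cost of this term at
accuracy $\eps$ is $\int_\eps^1 (\alpha_j(t)\beta_j(t))^{-1/2}\,dt/t$, up to
absolute constants and an additive logarithm. The lower bound holds even if all
other terms are completely known. A Douglas--Rachford method in which every
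proximal mapping runs at its own rate meets all $m$ bounds in a single run, up
to a factor $m$. Consequently, each term costs $\Theta(1/\eps)$,
$\Theta(1/\sqrt\eps)$ or $\Theta(\log(1/\eps))$ evaluations, and two kernel
conditions decide which. A term that is neither smooth nor strongly convex may
need only logarithmically many evaluations in a problem whose optimal overall
rate is $1/k$.
\end{abstract}

\section{Introduction}

This paper is about the cost of solving
\begin{equation}\label{eq:saddle}
  \min_{x \in \dom\mF}\ \max_{y \in \dom\mG}\ \mL(x,y), \qquad
  \mL(x,y) = \scp{\mK x}{y} + \mF(x) - \mG(y),
\end{equation}
by proximal splitting. Here $\mK: X \to Y$ is a bounded linear operator between
products $X = H_1\times\dots\times H_\ell$ and
$Y = H_{\ell+1}\times\dots\times H_m$ of real Hilbert spaces, and
\[
  \mF(x) = \sum_{j \le \ell} f_j(x_j), \qquad
  \mG(y) = \sum_{j > \ell} f_j^*(y_j)
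\]
with proper, convex, lower semi-continuous $f_j$. An \emph{evaluation of block
$j$} is one application of $(\id + \sigma\partial f_j)^{-1}$ for some
$\sigma>0$. By Moreau's identity, it makes no difference whether $f_j$ or its
conjugate $f_j^*$ is used.

For $m=2$, Bredies and Sun \cite{BS} solve~\eqref{eq:saddle} by a
Douglas--Rachford iteration that evaluates both blocks and solves one linear
equation per step. With suitable modifications, they reach the rates
$\mO(1/k)$, $\mO(1/k^2)$ and $\mO(\vartheta^k)$ when none, one or both of $\mF$
and $\mG$ are strongly convex. Their starting point, see
\cite[Theorem~1]{BS}, is the estimate
\begin{equation}\label{eq:bs}
  \mL(x^k_\erg,y) - \mL(x,y^k_\erg) \le
  \frac{\norm{\bar x^0 - x + \sigma\mK^*y}^2}{2\sigma k}
  + \frac{\norm{\bar y^0 - y - \tau\mK x}^2}{2\tau k}.
\end{equation}
It has one summand for each functional, each summand has its own step-size, and
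no condition ties $\sigma$ to $\tau$. Only the counter $k$ is shared. This
suggests the question that we study: \emph{can every functional be given its own
counter, and if so, how many evaluations does each one need?}

Our answer has three parts. First, we give a multirate Douglas--Rachford
iteration for which~\eqref{eq:bs} holds with $k$ replaced, in each summand, by
the number of evaluations of the respective block (Theorem~\ref{thm:basic}).
Second, let $f_j$ and $f_j^*$ have moduli of strong convexity $\mu_j\ge0$ and
$\nu_j\ge0$, let $V$ be the graph of $\mK$, and put
\begin{equation}\label{eq:moduli}
\begin{aligned}
  \alpha_j(t) &= \inf\Bigl\{\sum_{i=1}^m(\mu_i+t)\norm{v_i}^2 :
     v \in V,\ \norm{v_j}=1\Bigr\},\\
  \beta_j(t) &= \inf\Bigl\{\sum_{i=1}^m(\nu_i+t)\norm{w_i}^2 :
     w \in V^\perp,\ \norm{w_j}=1\Bigr\},
\end{aligned}
\qquad
  I_j(\eps) = \int_\eps^1 \frac{dt}{t\sqrt{\alpha_j(t)\beta_j(t)}}.
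\end{equation}
For normalized problems, an accelerated version of the iteration reduces the
restricted primal-dual gap to $\eps$ with $\mO(mI_j(\eps)+\log(1/\eps))$
evaluations of block $j$, for all $j$ at once. For any one chosen block, the
factor $m$ can be dropped (Theorem~\ref{thm:upper}). Third, for every matrix
$\mK$, applied to sufficiently many channels, every deterministic method needs
at least $cI_j(\eps)-1$ evaluations of block $j$, even if it knows $\mK$ and all
other functionals (Theorem~\ref{thm:lower}). All constants in these statements
are absolute. As $\eps\to0$, the three orders found in \cite{BS} turn out to be
the only possible ones, but they belong to individual blocks, and all three can
occur in one problem (Corollary~\ref{cor:tri}).

Several lines of earlier work are related. We use the Douglas--Rachford method
\cite{LM} for a separable functional on a subspace, a form that goes back to
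Spingarn \cite{Sp}; see \cite{OV} for primal and primal-dual versions.
Splitting methods may activate only some blocks per step, at random
\cite{CP,CERS} or deterministically \cite{CE}. Closest to
Theorem~\ref{thm:basic} is the multi-timescale primal-dual method of Zhang and
Jaillet \cite{ZJ}, in which the dual blocks are updated periodically at
different rates and the primal variable in every step. With tuned step-sizes, a
dual block that is updated $N_j$ times contributes a term of order
$\norm{\mK_j}\norm{x}\norm{y_j}/N_j$ to their bound, and they accelerate when
all of $\mF$ is strongly convex. In Theorem~\ref{thm:basic} the term is
$\norm{\mK_jx}\norm{y_j}/N_j$, and primal blocks may be slow as well. Each error
term thus involves only the variables of its own block, which is what
Theorem~\ref{thm:upper} relies on.

Separate bounds for different oracles are the subject of gradient sliding
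\cite{Lan}. Kovalev and Borodich \cite{KB} obtain optimal separate numbers of
gradients and matrix-vector products for~\eqref{eq:saddle} with smooth $\mF$ and
$\mG$ in the linearly convergent regime. Their condition numbers contain
two-block versions of $\alpha_1(0)$ and $\beta_2(0)$. Individual bounds for
partial gradients in smooth multi-block problems are given in \cite{Ng}.
Non-smooth problems that are strongly convex in only a part of the variables are
treated by Valkonen and Pock \cite{VP}, with mixed rates
$\mO(1/k^2)+\mO(1/k)$. Our results concern proximal mappings and cover all
patterns of smoothness and strong convexity. The restarts that we use are a
standard device; compare \cite{AH}.

As to lower bounds, those in \cite{OX,ZHZ,KB} select a worst-case operator and
allow only products with it, so they do not apply to methods that solve linear
equations. Woodworth and Srebro \cite{WS} bound the total number of proximal
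evaluations for a sum of functions of one common variable. From \cite{AS,WS} we
borrow the idea of a chain whose links alternate between functionals, and from
\cite{Ne} the adversarial choice of directions. What is new is a chain that can
be built for any given coupling and block, with links that vary along it. We
know of no earlier determination of the proximal complexity of the individual
terms for a given coupling operator.

Section~\ref{sec:basic} introduces the multirate iteration, proves its
convergence and adds preconditioning. Section~\ref{sec:acc} accelerates it, and
Section~\ref{sec:lower} contains the matching lower bound. The three regimes and
some examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:sum} collects
the results and their limits.

\section{The basic multirate Douglas--Rachford iteration}\label{sec:basic}

We first put~\eqref{eq:saddle} into a form in which all blocks play the same
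role. Let $H = X\times Y$, $f(v)=\sum_{j=1}^m f_j(v_j)$ and $\mC x=(x,\mK x)$, so
that
\[
  V = \{(x,\mK x): x\in X\}, \qquad
  V^\perp = \ker\mC^* = \{(-\mK^*y,y): y\in Y\}.
\]
A pair $(x^*,y^*)$ is a saddle-point if and only if $v^*=(x^*,\mK x^*)$ and
$w^*=(-\mK^*y^*,y^*)$ satisfy
\begin{equation}\label{eq:opt}
  v^*\in V,\qquad w^*\in V^\perp,\qquad w^*\in\partial f(v^*).
\end{equation}
Choose step-sizes $\sigma_j>0$ and set $\Sigma=\diag(\sigma_j\id)$ and
$T=\mC^*\Sigma^{-1}\mC$. Then $P=\mC T^{-1}\mC^*\Sigma^{-1}$ is the projection
onto $V$ along $\Sigma V^\perp$. With $J=(\id+\Sigma\partial f)^{-1}$, the
Douglas--Rachford operator for~\eqref{eq:opt} is
\[
  \mathcal{T}\bar z=\bar z+P(2J\bar z-\bar z)-J\bar z .
\]
We write $\norm[A]{v}^2=\scp{Av}{v}$. The operator $\mathcal T$ is non-expansive
for $\norm[\Sigma^{-1}]{\cdot}$, and its fixed points are the vectors
$v^*+\Sigma w^*$ with $(v^*,w^*)$ as in~\eqref{eq:opt}. We refer to \cite{BC} for
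this and other standard facts of convex analysis.

Now give block $j$ a period $p_j$. We evaluate it only in every $p_j$-th step,
hold the result in between, and move $\bar z_j$ by the mean of the corrections
that arrive during the period. This is the iteration (mDR) in
Table~\ref{tab:mdr}. For $m=2$, $p_1=p_2=1$, $\sigma_1=\sigma$,
$\sigma_2=1/\tau$ and $\bar z=(\bar x,\bar y/\tau)$, it is the basic iteration of
\cite{BS}.

\begin{table}[ht]
\centering
\begin{tabular}{lp{0.78\linewidth}}
\toprule
\textbf{mDR} & Multirate Douglas--Rachford iteration for~\eqref{eq:saddle}\\
\midrule
Initialization: & $\bar z^0\in H$, step-sizes $\sigma_j>0$, integer periods
  $p_j\ge1$\\[\medskipamount]
Iteration: & for each $j$ such that $p_j$ divides $k$:\\
 & \qquad $v_j^{k+1}=(\id+\sigma_j\partial f_j)^{-1}(\bar z_j^k)$,\qquad
   $w_j^{k+1}=(\bar z_j^k-v_j^{k+1})/\sigma_j$\\[\smallskipamount]
 & for all other $j$:\quad $v_j^{k+1}=v_j^k$,\quad $w_j^{k+1}=w_j^k$
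   \\[\smallskipamount]
 & $b^{k+1}=\mC^*(\Sigma^{-1}v^{k+1}-w^{k+1})$,\qquad $d^{k+1}=T^{-1}b^{k+1}$
   \\[\smallskipamount]
 & $r^{k+1}=\mC d^{k+1}-v^{k+1}$,\qquad
   $\bar z_j^{k+1}=\bar z_j^k+r_j^{k+1}/p_j$ \ for all $j$\\[\medskipamount]
Output: & $v_\erg^k=\frac1k\sum_{i=1}^kv^i$,\qquad
   $w_\erg^k=\frac1k\sum_{i=1}^kw^i$\\
\bottomrule
\end{tabular}
\caption{The basic multirate iteration, with $k=0,1,\dots$}
\label{tab:mdr}
\end{table}

\subsection{Convergence analysis}

For $(v,w)\in H\times H$ and $(v',w')\in V\times V^\perp$ define
\[
  \Phi(v,w;v',w')=f(v)+f^*(w)-\scp{v}{w'}-\scp{v'}{w},
\]
which is convex in $(v,w)$. Given a solution of~\eqref{eq:opt}, we also use the
non-negative Bregman distances
\[
  D_j(v_j)=f_j(v_j)+f_j^*(w_j^*)-\scp{v_j}{w_j^*},\qquad
  D_j^*(w_j)=f_j^*(w_j)+f_j(v_j^*)-\scp{v_j^*}{w_j},
\]
and their sums $D(v)$ and $D^*(w)$ over $j$. Since
$f(v^*)+f^*(w^*)=\scp{v^*}{w^*}=0$, we have
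\begin{equation}\label{eq:phi-breg}
  \Phi(v,w;v',w')=D(v)+D^*(w)-\scp{v}{w'-w^*}-\scp{v'-v^*}{w}.
\end{equation}
The functional $\Phi$ dominates the usual difference of Lagrangians.

\begin{lemma}\label{lem:gap}
Let $x$ be the $X$-component of $v\in\dom f$ and $y$ the $Y$-component of
$w\in\dom f^*$. For $(x',y')\in\dom\mF\times\dom\mG$, $v'=(x',\mK x')$ and
$w'=(-\mK^*y',y')$,
\[
  \mL(x,y')-\mL(x',y)\le\Phi(v,w;v',w').
\]
\end{lemma}

\begin{proof}
With $v=(x,z)$ and $w=(u,y)$, the right-hand side equals
\[
  \mF(x)+\scp{\mK x}{y'}+\mG(y)-\scp{\mK x'}{y}
  +\bigl[\mG^*(z)-\scp{z}{y'}\bigr]+\bigl[\mF^*(u)-\scp{x'}{u}\bigr].
\]
By Fenchel's inequality, the brackets are at least $-\mG(y')$ and $-\mF(x')$.
\end{proof}

The next estimate has the structure of a passivity argument for the wave
variables $v\pm\Sigma w$ of circuit theory \cite{Fe}: the linear step is
lossless, and averaging over a period can only remove energy.

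\begin{lemma}\label{lem:energy}
Let $0\le k_1<k_2$ be common multiples of the periods,
$(v',w')\in V\times V^\perp$ and $\bar z'=v'+\Sigma w'$. Then (mDR) satisfies
\begin{equation}\label{eq:energy}
  \sum_{k=k_1+1}^{k_2}\Bigl[\Phi(v^k,w^k;v',w')
    +\tfrac12\norm[\Sigma^{-1}]{r^k}^2\Bigr]
  \le\sum_{j=1}^m\frac{p_j}{2\sigma_j}
  \Bigl[\norm{\bar z_j^{k_1}-\bar z_j'}^2-\norm{\bar z_j^{k_2}-\bar z_j'}^2\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
As $w^k\in\partial f(v^k)$ and $\scp{v'}{w'}=0$, we have
$\Phi(v^k,w^k;v',w')=\scp{v^k-v'}{w^k-w'}$. The linear step gives
\begin{equation}\label{eq:feas}
  v^k+r^k\in V,\qquad w^k+\Sigma^{-1}r^k\in V^\perp .
\end{equation}
Expanding $\scp{v^k+r^k-v'}{w^k+\Sigma^{-1}r^k-w'}=0$ therefore yields
\begin{equation}\label{eq:onestep}
  \Phi(v^k,w^k;v',w')+\tfrac12\norm[\Sigma^{-1}]{r^k}^2
  =-\sum_{j=1}^m\frac1{\sigma_j}
  \Bigl[\scp{r_j^k}{v_j^k+\sigma_jw_j^k-\bar z_j'}+\tfrac12\norm{r_j^k}^2\Bigr].
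\end{equation}
Fix $j$ and a multiple $k_0$ of $p_j$, and let
$\Delta=\bar z_j^{k_0+p_j}-\bar z_j^{k_0}$. For $k_0<k\le k_0+p_j$ we have
$v_j^k+\sigma_jw_j^k=\bar z_j^{k_0}$, and $\Delta$ is the mean of the $r_j^k$. By
Jensen's inequality, the sum of the brackets over these $k$ is at least
\[
  p_j\Bigl[\scp{\Delta}{\bar z_j^{k_0}-\bar z_j'}+\tfrac12\norm{\Delta}^2\Bigr]
  =\frac{p_j}2\Bigl[\norm{\bar z_j^{k_0+p_j}-\bar z_j'}^2
   -\norm{\bar z_j^{k_0}-\bar z_j'}^2\Bigr].
\]
Summing~\eqref{eq:onestep} over $k$ and telescoping for each $j$
gives~\eqref{eq:energy}.
\end{proof}

\begin{proposition}\label{prop:weak}
If~\eqref{eq:saddle} has a saddle-point, then for all step-sizes and periods,
$(v^k,w^k)$ converges weakly to a solution of~\eqref{eq:opt}.
\end{proposition}

\begin{proof}
If $(v',w')$ solves~\eqref{eq:opt}, then $\Phi\ge0$ by~\eqref{eq:phi-breg}. So
Lemma~\ref{lem:energy} shows that $r^k\to0$ and that, along the common multiples
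of the periods, $\bar z^k$ is Fej\'er monotone with respect to the fixed points
of $\mathcal T$ in an equivalent Hilbert norm. In particular,
$\bar z^{k+1}-\bar z^k\to0$. The vectors $\hat z^k=v^k+\Sigma w^k$ thus satisfy
$\hat z^k-\bar z^k\to0$, and $\mathcal T\hat z^k-\hat z^k=r^k\to0$. By the
demiclosedness principle and Opial's lemma, $\bar z^k$ and $\hat z^k$ converge
weakly to a fixed point $v^*+\Sigma w^*$. From~\eqref{eq:feas} we get
$v^k+r^k=P(\hat z^k+2r^k)$. Hence $v^k\rightharpoonup v^*$, and then
$w^k\rightharpoonup w^*$.
\end{proof}

\begin{theorem}\label{thm:basic}
Let $k\ge1$ be a common multiple of the periods, so that block $j$ is evaluated
$N_j=k/p_j$ times in the first $k$ steps of (mDR). For all
$(v',w')\in V\times V^\perp$,
\begin{equation}\label{eq:basic}
  \Phi(v_\erg^k,w_\erg^k;v',w')\le
  \sum_{j=1}^m\frac{\norm{\bar z_j^0-v_j'-\sigma_jw_j'}^2}{2\sigma_jN_j}.
\end{equation}
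\end{theorem}

\begin{proof}
Take $k_1=0$ and $k_2=k$ in~\eqref{eq:energy}, divide by $k$, and use the
convexity of $\Phi$.
\end{proof}

For $m=2$, Lemma~\ref{lem:gap} turns~\eqref{eq:basic} into~\eqref{eq:bs} with the
denominators $2\sigma N_1$ and $2\tau N_2$. This settles the first half of our
question.

\subsection{Preconditioning}

Following \cite{BS0,BS}, call a bounded self-adjoint $M\ge T$ a \emph{feasible
preconditioner}, and replace the linear step of (mDR) by
\begin{equation}\label{eq:precon}
  d^{k+1}=d^k+M^{-1}(b^{k+1}-Td^k).
\end{equation}

\begin{corollary}\label{cor:precon}
With~\eqref{eq:precon}, estimate~\eqref{eq:basic} holds after adding
$\norm[M-T]{d^0-x'}^2/(2k)$ to its right-hand side, where $v'=\mC x'$.
\end{corollary}

\begin{proof}
As in \cite{BS}, append the row $(M-T)^{1/2}$ to $\mK$. Give the new block the
data $f_{m+1}=0$, $\sigma_{m+1}=p_{m+1}=1$ and
$\bar z_{m+1}^0=(M-T)^{1/2}d^0$. For the enlarged problem, $T$ becomes $M$, and
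(mDR) gives $w_{m+1}^{k+1}=0$ and
$v_{m+1}^{k+1}=\bar z_{m+1}^k=(M-T)^{1/2}d^k$. Its linear step is
therefore~\eqref{eq:precon}. Apply Theorem~\ref{thm:basic} with
$v_{m+1}'=(M-T)^{1/2}x'$ and $w_{m+1}'=0$.
\end{proof}

Lengthening all periods increases $k$ while the $N_j$ stay fixed. A weak
preconditioner can thus be compensated without further proximal evaluations.

\section{Acceleration strategy}\label{sec:acc}

From now on, $f_j$ and $f_j^*$ admit the moduli of strong convexity $\mu_j\ge0$
and $\nu_j\ge0$. For $\nu_j>0$, the latter means that $f_j$ has a
$1/\nu_j$-Lipschitz gradient. We assume that no block row or block column of
$\mK$ vanishes, since such a block would form a separate problem. We also use
the normalization
\begin{equation}\label{eq:norm}
  \mu_j,\nu_j\le\tfrac14\ \text{ for all } j,\qquad
  \norm{v^*}^2+\norm{w^*}^2\le1\ \text{ for some solution of~\eqref{eq:opt}}.
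\end{equation}
Accuracy is measured by the restricted primal-dual gap
\[
  \gap(x,y)=\sup_{(x',y')\in X_0\times Y_0}\mL(x,y')-\mL(x',y),
\]
where $X_0=\{x\in\dom\mF:\norm{x}^2+\norm{\mK x}^2\le1\}$ and
$Y_0=\{y\in\dom\mG:\norm{y}^2+\norm{\mK^*y}^2\le1\}$.

\begin{remark}
Condition~\eqref{eq:norm} essentially fixes units. Rescaling a block changes
$(\mu_j,\nu_j)$ into $(\mu_j/c,c\nu_j)$. As $\mu_j\nu_j\le1$, the first part can
always be arranged, at worst after underestimating the moduli by a factor $4$. A
bound $R^2$ in the second part is reduced to $1$ by passing to
$R^{-2}f_j(R\,\cdot)$, which keeps the moduli and divides the gap by $R^2$.
\end{remark}

\subsection{Effective moduli}

\begin{definition}
For $t>0$, the numbers $\alpha_j(t)$ and $\beta_j(t)$ in~\eqref{eq:moduli} are the
\emph{effective moduli} of block $j$. We write
$\delta_j(t)=\sqrt{\alpha_j(t)\beta_j(t)}$, so that
$I_j(\eps)=\int_\eps^1 dt/(t\delta_j(t))$.
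\end{definition}

Both are finite by our assumption on $\mK$. With $A_t=\diag((\mu_i+t)\id)$ and
$B_t=\diag((\nu_i+t)\id)$, they are the best constants in
\begin{equation}\label{eq:eff}
  \alpha_j(t)\norm{v_j}^2\le\norm[A_t]{v}^2\quad(v\in V),\qquad
  \beta_j(t)\norm{w_j}^2\le\norm[B_t]{w}^2\quad(w\in V^\perp).
\end{equation}
If $V$ and $V^\perp$ are the voltages and currents of a network, they are an
effective conductance across and an effective resistance through the edge $j$.

\begin{lemma}\label{lem:delta}
The function $\delta_j$ is continuous and non-decreasing, $\delta_j(t)/t$ is
non-increasing, and $\delta_j(t)\ge t$. For $0<\eps\le\frac12$ and $\theta\ge1$
we have $I_j(\eps/\theta)\le2\theta I_j(\eps)$.
\end{lemma}

\begin{proof}
The monotonicity properties and the lower bound hold for $\alpha_j$ and $\beta_j$
by~\eqref{eq:moduli}, hence for $\delta_j$, and they imply continuity. Since
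$\delta_j(t)/t$ is non-increasing,
\[
  I_j(\eps/\theta)-I_j(\eps)\le\frac{\eps}{\delta_j(\eps)}
  \int_{\eps/\theta}^\eps\frac{dt}{t^2}=\frac{\theta-1}{\delta_j(\eps)},
  \qquad
  I_j(\eps)\ge\frac{\eps}{\delta_j(\eps)}\int_\eps^{2\eps}\frac{dt}{t^2}
  =\frac1{2\delta_j(\eps)}.\qedhere
\]
\end{proof}

\subsection{The accelerated iteration}

The method (amDR) in Table~\ref{tab:amdr} runs (mDR) in stages with levels
$t=1,\frac12,\frac14,\dots$ The ratio of the effective moduli of a block
determines its step-size, and their product determines how often it is
evaluated. Each minimization in the table is one linear equation and involves
none of the $f_j$.

\begin{table}[ht]
\centering
\begin{tabular}{lp{0.78\linewidth}}
\toprule
\textbf{amDR} & Accelerated multirate Douglas--Rachford method
  for~\eqref{eq:saddle}\\
\midrule
Initialization: & accuracy $0<\eps\le\frac12$, weights $\pi_j>0$ with
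  $\sum_j\pi_j\le1$,\\
 & $S=\lceil\log_2(3/\eps)\rceil$,\quad $t_s=2^{-s}$,\quad
   $\hat v^0=\hat w^0=0$\\[\medskipamount]
Stage $s$: & $\sigma_j=\sqrt{\beta_j(t_s)/\alpha_j(t_s)}$\\[\smallskipamount]
$(0\le s\le S)$ & $N_j^s=$ least number in $\{1,2,4,\dots\}$ with
   $N_j^s\ge8/(\pi_j\delta_j(t_s))$\\[\smallskipamount]
 & $k=\max_jN_j^s$,\quad $p_j=k/N_j^s$,\quad
   $\bar z^0=\hat v^s+\Sigma\hat w^s$\\[\smallskipamount]
 & $(\bar v^s,\bar w^s)=(v_\erg^k,w_\erg^k)$ from $k$ steps of (mDR)
   \\[\smallskipamount]
 & $\hat v^{s+1}=\argmin_{v\in V}\ \sum_j\mu_j\norm{v_j-\bar v_j^s}^2
   +t_{s+1}\norm{v}^2$\\[\smallskipamount]
 & $\hat w^{s+1}=\argmin_{w\in V^\perp}\ \sum_j\nu_j\norm{w_j-\bar w_j^s}^2
   +t_{s+1}\norm{w}^2$\\[\medskipamount]
Correction: & $\varphi=\argmin_{v\in V}\ \frac12\norm[A_{t_S}]{v}^2
   -\scp{v}{\bar w^S}$,\qquad
   $\tilde w_j=\bar w_j^S-\mu_j\varphi_j$\\[\smallskipamount]
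 & $\psi=\argmin_{w\in V^\perp}\ \frac12\norm[B_{t_S}]{w}^2
   -\scp{\bar v^S}{w}$,\qquad
   $\tilde v_j=\bar v_j^S-\nu_j\psi_j$\\[\medskipamount]
Output: & the $X$-component $x$ of $\tilde v$ and the $Y$-component $y$ of
   $\tilde w$\\
\bottomrule
\end{tabular}
\caption{The accelerated multirate method.}
\label{tab:amdr}
\end{table}

\begin{lemma}\label{lem:stage}
For $0\le s\le S$, $t=t_s$ and all $(v',w')\in V\times V^\perp$,
\begin{gather}
  \Phi(\bar v^s,\bar w^s;v',w')\le
  \tfrac18\bigl(\norm[A_t]{\hat v^s-v'}^2+\norm[B_t]{\hat w^s-w'}^2\bigr),
  \label{eq:stage}\\
  \norm[A_t]{\hat v^s-v^*}^2+\norm[B_t]{\hat w^s-w^*}^2\le2t.
  \label{eq:center}
\end{gather}
\end{lemma}

\begin{proof}
Put $v=\hat v^s-v'\in V$ and $w=\hat w^s-w'\in V^\perp$. Since
$\delta_j/\sigma_j=\alpha_j$ and $\delta_j\sigma_j=\beta_j$, the $j$-th summand
in~\eqref{eq:basic} is at most
\[
  \frac{\norm{v_j}^2/\sigma_j+\sigma_j\norm{w_j}^2}{N_j^s}
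  \le\frac{\pi_j}8\bigl(\alpha_j(t)\norm{v_j}^2+\beta_j(t)\norm{w_j}^2\bigr)
  \le\frac{\pi_j}8\bigl(\norm[A_t]{v}^2+\norm[B_t]{w}^2\bigr)
\]
by~\eqref{eq:eff}. Summation over $j$ gives~\eqref{eq:stage}.

For $s=0$, estimate~\eqref{eq:center} follows from~\eqref{eq:norm}. If it holds
for some $s$, then~\eqref{eq:phi-breg} and~\eqref{eq:stage} give
$D(\bar v^s)+D^*(\bar w^s)\le t_s/4$. The functional $Q$ that $\hat v^{s+1}$
minimizes on $V$ is non-negative and quadratic with Hessian $2A_{t_{s+1}}$.
Together with the strong convexity of the $f_j$, this shows
\[
  \norm[A_{t_{s+1}}]{\hat v^{s+1}-v^*}^2=Q(v^*)-Q(\hat v^{s+1})\le Q(v^*)
  \le2D(\bar v^s)+t_{s+1}\norm{v^*}^2 .
\]
Adding the corresponding estimate for $\hat w^{s+1}$ yields the bound
$t_s/2+t_{s+1}=2t_{s+1}$.
\end{proof}

The Bregman distances of $(\bar v^S,\bar w^S)$ are now of order $\eps$, but the
gap also depends on the distances to $V$ and $V^\perp$. The correction step
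reduces these by moving only the blocks in which $f$, respectively $f^*$, is
smooth.

\begin{lemma}\label{lem:repair}
The output of (amDR) satisfies $\gap(x,y)\le3t_S$.
\end{lemma}

\begin{proof}
We omit the index $S$ and put
$\rho=\norm[A_t]{\varphi}^2+\norm[B_t]{\psi}^2$. The optimality conditions for
$\varphi$ and $\psi$ read
\begin{equation}\label{eq:repair}
  \tilde w-t\varphi=\bar w-A_t\varphi\in V^\perp,\qquad
  \tilde v-t\psi=\bar v-B_t\psi\in V.
\end{equation}
In particular, $\scp{\varphi}{\bar w}+\scp{\bar v}{\psi}=\rho$. Insert
$v'=v^*-2\varphi$ and $w'=w^*-2\psi$ into~\eqref{eq:stage}.
By~\eqref{eq:phi-breg} and~\eqref{eq:center}, we get
$D(\bar v)+D^*(\bar w)+2\rho\le\frac14(2t+4\rho)$, that is,
\begin{equation}\label{eq:rho}
  D(\bar v)+D^*(\bar w)+\rho\le t/2 .
\end{equation}
If $\nu_j>0$, then $D_j$ is non-negative and has a $1/\nu_j$-Lipschitz gradient.
Hence $\frac{\nu_j}2\norm{\nabla D_j}^2\le D_j$, and
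\[
  D_j(\tilde v_j)\le D_j(\bar v_j)-\nu_j\scp{\nabla D_j(\bar v_j)}{\psi_j}
  +\tfrac{\nu_j}2\norm{\psi_j}^2\le2D_j(\bar v_j)+\nu_j\norm{\psi_j}^2 .
\]
The outer inequality is trivial if $\nu_j=0$. Arguing in the same way for
$D_j^*$ and using~\eqref{eq:rho}, we find $D(\tilde v)+D^*(\tilde w)\le t$.

Moreover, $t(\norm{\varphi}^2+\norm{\psi}^2)\le\rho\le t/2$, so
$\norm{\varphi}+\norm{\psi}\le1$. For $(v',w')\in V\times V^\perp$ with
$\norm{v'},\norm{w'}\le1$, we conclude from~\eqref{eq:phi-breg}
and~\eqref{eq:repair} that
\[
  \Phi(\tilde v,\tilde w;v',w')
  \le t-t\scp{\psi}{w'-w^*}-t\scp{v'-v^*}{\varphi}\le3t .
\]
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:norm} and let $0<\eps\le\frac12$. Then (amDR) returns $(x,y)$
with $\gap(x,y)\le\eps$, and for every $j$ it evaluates block $j$ at most
\[
  \frac{600}{\pi_j}\,I_j(\eps)+\log_2\frac{12}{\eps}
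\]
times. In particular, one may take $\pi_j=1/m$ for all blocks, or $\pi_j=1/2$ for
one chosen block.
\end{theorem}

\begin{proof}
We have $\eps/6<t_S\le\eps/3$, so the gap estimate is Lemma~\ref{lem:repair}.
Further, $N_j^s\le1+16/(\pi_j\delta_j(t_s))$ and $S+1\le\log_2(12/\eps)$. By
Lemma~\ref{lem:delta},
\[
  \sum_{s=0}^S\frac1{\delta_j(t_s)}
  \le\frac1{\ln2}\sum_{s=0}^S\int_{t_s/2}^{t_s}\frac{dt}{t\delta_j(t)}
  \le\frac{I_j(\eps/12)}{\ln2}\le\frac{24}{\ln2}\,I_j(\eps),
\]
and $16\cdot24/\ln2<600$.
\end{proof}

\begin{remark}
Stage $s$ solves $\max_jN_j^s$ linear equations with one operator $T$, and two
further equations. The former may be replaced by steps~\eqref{eq:precon} with
$T\le M\le\kappa T$. To do so, double each $N_j^s$, let $k$ be a power of two
with $k\ge\kappa\max_jN_j^s$, and choose $d^0$ with $\mC d^0=\hat v^s$. The extra
term in Corollary~\ref{cor:precon} is then at most
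$\sum_j\norm{\hat v_j^s-v_j'}^2/(2\sigma_jN_j^s)$, so~\eqref{eq:stage} remains
true. The number of proximal evaluations is doubled, whatever the value of
$\kappa$. Note also that Lemmas~\ref{lem:stage} and~\ref{lem:repair} remain valid
if the method uses positive lower bounds for the effective moduli.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We now show that $I_j(\eps)$ cannot be improved for any coupling. In this
section, the spaces $H_i$ are finite-dimensional, and the matrix $\mK$, the
moduli $\mu_i,\nu_i\le\frac14$ and a block $j$ are fixed.

Lower bounds of this kind require a large dimension. We enlarge it without
changing the coupling: the problem \emph{with $q$ channels} has the spaces
$H_i\otimes\RR^q$ and the operator $\mK\otimes\id$, which applies $\mK$ to each
channel. The functionals may couple the channels. The subspaces become
$V\otimes\RR^q$ and $V^\perp\otimes\RR^q$. As~\eqref{eq:eff} can be summed over
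the channels, the effective moduli, and hence the bounds of
Theorem~\ref{thm:upper}, do not depend on $q$.

\begin{definition}
A \emph{method with $N$ evaluations of block $j$} is a deterministic procedure
that knows $\mK$, $q$, $\eps$, the moduli and all $f_i$ with $i\ne j$. At most $N$
times, it chooses $z$ and $\sigma>0$ and receives the point
$(\id+\sigma\partial f_j)^{-1}(z)$ and the value of $f_j$ there. Then it returns
a pair $(x,y)$. No other restriction is placed on its computations.
\end{definition}

The hard problem resembles a lossy transmission line. Its sections are made from
the known blocks, and the unknown $f_j$ joins each section to the next. The
effective moduli bound the loss of power in a section, and one evaluation reveals
only one further section.

\subsection{A single section}

\begin{lemma}\label{lem:section}
Let $0<t\le\frac14$, $E>0$, $\mu'=\mu_j+t$ and $\nu'=\nu_j+t$. There are pairs
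$(v^\circ,w^\circ),(v^\bullet,w^\bullet)\in V\times V^\perp$, unit vectors
$u^\circ,u^\bullet\in H_j$ and numbers $\xi^\pm,\eta^\pm>0$ with the following
properties.
\begin{enumerate}
\item[(i)] $w_i^\circ=(\mu_i+t)v_i^\circ$ and
  $v_i^\bullet=(\nu_i+t)w_i^\bullet$ for all $i\ne j$.
\item[(ii)] All factors in
  $E^\pm=(\xi^\pm\pm\nu'\eta^\pm)(\eta^\pm\pm\mu'\xi^\pm)$ are positive, and
  \[
    E^-=E,\qquad E^+\le(1+\delta_j(t))^{12}E .
  \]
\item[(iii)] For orthonormal $a,b\in\RR^q$, put
  $v=v^\circ\otimes a+v^\bullet\otimes b$,
  $w=w^\circ\otimes a+w^\bullet\otimes b$ and
  $e^\pm=(u^\circ\otimes a\mp u^\bullet\otimes b)/\sqrt2$. Then
  \[
    v_j=\xi^+e^++\xi^-e^-,\qquad w_j=-\eta^+e^++\eta^-e^-,\qquad
    \norm{v}^2+\norm{w}^2\le\frac5{4t}(E^+-E^-).
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha,\beta,\delta$ for $\alpha_j(t),\beta_j(t),\delta_j(t)$. Let
$v^1\in V$ and $w^2\in V^\perp$ attain the infima in~\eqref{eq:moduli}, put
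$u^\circ=v_j^1$, $u^\bullet=w_j^2$, and
\[
  g=\alpha-\mu'=\sum_{i\ne j}(\mu_i+t)\norm{v_i^1}^2,\qquad
  r=\beta-\nu'=\sum_{i\ne j}(\nu_i+t)\norm{w_i^2}^2 .
\]
The quadratic form $\norm[A_t]{v}^2-\alpha\norm{v_j}^2$ is non-negative on $V$ and
vanishes at $v^1$, so its gradient at $v^1$ is orthogonal to $V$. Together with
the same argument on $V^\perp$, this shows that
\[
  w_i^1=(\mu_i+t)v_i^1,\quad v_i^2=(\nu_i+t)w_i^2\quad(i\ne j),\qquad
  w_j^1=-gu^\circ,\quad v_j^2=-ru^\bullet
\]
define vectors $w^1\in V^\perp$ and $v^2\in V$. If $g>0$, then $w^1/g$ is
admissible in the definition of $\beta$. As $\mu_i+t,\nu_i+t\le\frac12$, it
follows that
\[
  r\le g^{-2}\sum_{i\ne j}(\nu_i+t)(\mu_i+t)^2\norm{v_i^1}^2\le\frac1{4g}.
\]
Thus $gr$ and $\mu'\nu'$ are both at most $\min(\frac14,\delta^2)\le\delta/2$, and
therefore $(1-gr)^{-1}$ and $(1-\mu'\nu')^{-1}$ are at most $1+\delta$. Now set
\[
  Q_\pm=\begin{pmatrix}1&\pm r\\ \pm g&1\end{pmatrix},\qquad
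  R_\pm=\begin{pmatrix}1&\pm\nu'\\ \pm\mu'&1\end{pmatrix},\qquad
  \omega=\sqrt{\frac E\delta}\begin{pmatrix}\sqrt\beta\\ \sqrt\alpha\end{pmatrix},
\]
and define
\[
  \begin{pmatrix}\xi\\ \eta\end{pmatrix}=Q_-^{-1}R_-^{-1}\omega,\qquad
  \begin{pmatrix}\xi^\pm\\ \eta^\pm\end{pmatrix}
  =Q_\pm\begin{pmatrix}\xi\\ \eta\end{pmatrix},\qquad
  \begin{aligned}
  (v^\circ,w^\circ)&=\sqrt2\,\xi\,(v^1,w^1),\\
  (v^\bullet,w^\bullet)&=\sqrt2\,\eta\,(v^2,w^2).
  \end{aligned}
\]
Then (i) holds. Since $Q_-^{-1}=Q_+/(1-gr)$ and $R_-^{-1}=R_+/(1-\mu'\nu')$, the
numbers $\xi,\eta,\xi^\pm,\eta^\pm$ are positive. The factors of $E^-$ are the
entries of $\omega$, so $E^-=E$. The factors of $E^+$ are the entries of
$R_+Q_+Q_-^{-1}R_-^{-1}\omega$. From $g,\mu'\le\alpha$ and $r,\nu'\le\beta$ we get
$Q_+\omega\le(1+\delta)\omega$ and $R_+\omega\le(1+\delta)\omega$ entrywise. This
vector is thus at most $(1+\delta)^6\omega$, which proves (ii).

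The formulas for $v_j$ and $w_j$ in (iii) follow from
$\xi^\pm=\xi\pm r\eta$, $\eta^\pm=\eta\pm g\xi$ and
\[
  v_j=\sqrt2\,(\xi\,u^\circ\otimes a-r\eta\,u^\bullet\otimes b),\qquad
  w_j=\sqrt2\,(-g\xi\,u^\circ\otimes a+\eta\,u^\bullet\otimes b).
\]
For the other blocks, $\norm{w_i^1}\le\frac12\norm{v_i^1}$ and
$\norm{v_i^2}\le\frac12\norm{w_i^2}$ imply
\[
  \sum_{i\ne j}\bigl(\norm{v_i}^2+\norm{w_i}^2\bigr)
  \le\frac5{4t}\,(2g\xi^2+2r\eta^2)=\frac5{4t}\,(\xi^+\eta^+-\xi^-\eta^-).
\]
The norm estimate is now a consequence of the identity
\[
  E^+-E^-=(1+\mu'\nu')(\xi^+\eta^+-\xi^-\eta^-)
  +\mu'\norm{v_j}^2+\nu'\norm{w_j}^2.\qedhere
\]
\end{proof}

\subsection{Joining the sections}

We number the sections from the far end of the line and give the $k$-th one a
level $t_k$. The power will be proportional to $\sqrt{t_k}$, which keeps the norm
of the solution bounded however many sections there are. The next lemma counts
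the sections that fit.

\begin{lemma}\label{lem:levels}
Let $0<\eps\le\frac1{24}$. There are an integer $n^*\ge I_j(\eps)/2500-1$ and
levels $3\eps=t_0<t_1<\dots<t_{n^*}\le\frac14$ with
$t_k=t_{k-1}(1+\delta_j(t_k))^{24}$ for $1\le k\le n^*$.
\end{lemma}

\begin{proof}
Given $t_{k-1}$, let $t_k$ be the smallest solution of this equation in
$]t_{k-1},\frac14]$, as long as there is one. The process stops after some number
$n^*$ of steps because $\delta_j(t_k)\ge t_0$. Let $[s,s']$ be one of the $n^*+1$
intervals into which the levels divide $[t_0,\frac14]$. By continuity and
minimality, we have on this interval
\[
  \delta_j(t)\ge(t/s)^{1/24}-1\ge\tfrac1{24}\ln(t/s).
\]
Let $s''=\min(s',2s)$. On $[s,s'']$, Lemma~\ref{lem:delta} gives
$\delta_j(t)\ge\delta_j(s'')/2\ge\ln(s''/s)/48$. Therefore,
\[
  \int_s^{s'}\frac{dt}{t\delta_j(t)}\le48+\int_2^\infty\frac{du}{u(u^{1/24}-1)}
  =48-24\ln(1-2^{-1/24})<134 .
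\]
By monotonicity of $\delta_j$, the integral over $[\frac14,1]$ is at most twice
the one over $[\frac18,\frac14]$. As $t_0\le\frac18$, Lemma~\ref{lem:delta}
yields $I_j(\eps)\le6I_j(t_0)\le18\cdot134\,(n^*+1)\le2500\,(n^*+1)$.
\end{proof}

Let $1\le n\le n^*$ and $q\ge2n(n+1)$. Split $\RR^q$ into mutually orthogonal
subspaces $U_k^\circ,U_k^\bullet$, $k=1,\dots,n$, each of dimension at least $n+1$.
Denote by $\Pi_k^\circ,\Pi_k^\bullet$ the orthogonal projections onto them, acting
on the channels. The known functionals are
\begin{equation}\label{eq:known}
  f_i(z)=\sum_{k=1}^n\Bigl[\frac{\mu_i+t_k}2\norm{\Pi_k^\circ z}^2
  +\frac1{2(\nu_i+t_k)}\norm{\Pi_k^\bullet z}^2\Bigr],\qquad i\ne j .
\end{equation}
Put $E_k=\frac45\sqrt{t_0t_k}$ and apply Lemma~\ref{lem:section} with
$(t,E)=(t_k,E_{k-1})$, marking the resulting objects by the index $k$. By the
choice of the levels,
\begin{equation}\label{eq:power}
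  E_k^-=E_{k-1},\qquad E_k^+\le E_k .
\end{equation}
The hidden parameters are unit vectors $a_k\in U_k^\circ$ and
$b_k\in U_k^\bullet$. They determine pairs $(v^{(k)},w^{(k)})$ and orthonormal
vectors $e_k^\pm$ as in Lemma~\ref{lem:section}(iii). Let
$v^*=\sum_kv^{(k)}$, $w^*=\sum_kw^{(k)}$, and consider the mutually orthogonal
subspaces
\[
  L_0=\spn\{e_1^-\},\qquad L_k=\spn\{e_k^+,e_{k+1}^-\}\quad(0<k<n),\qquad
  L_n=\spn\{e_n^+\}.
\]
Let $h_k$ be the orthogonal projection of $w_j^*-\mu_jv_j^*$ onto $L_k$, and let
$c_k=\scp{h_k}{v_j^*}$. The numbers $c_k$ and $\norm{h_k}$ do not depend on the
hidden parameters. The unknown functional is
\begin{equation}\label{eq:unknown}
  f_j(z)=\frac{\mu_j}2\norm{z}^2+\scp{h_n}{z}
  +\sum_{k=0}^{n-1}\frac{\scp{h_k}{z}^2}{2c_k}.
\end{equation}

\begin{proposition}\label{prop:hard}
For all choices of $a_k$ and $b_k$, the following holds. We have $c_k>0$ for
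$k<n$, and the functionals~\eqref{eq:known} and~\eqref{eq:unknown} have the
prescribed moduli. The pair $(v^*,w^*)$ solves~\eqref{eq:opt} and satisfies
$\norm{v^*}^2+\norm{w^*}^2\le1$. If the $j$-th block of $(x,y)$ is orthogonal to
$e_1^-$, then $\gap(x,y)>\eps$.
\end{proposition}

\begin{proof}
A quadratic functional has the moduli $\mu_i,\nu_i$ if each eigenvalue $\lambda$
of its Hessian satisfies $\lambda\ge\mu_i$ and $\nu_i\lambda\le1$.
For~\eqref{eq:known}, this follows from $\mu_i+t_k,\nu_i+t_k\le\frac12$. For
$0<k<n$, Lemma~\ref{lem:section} and~\eqref{eq:power} give
\begin{align*}
  (1-\mu_j\nu_j)c_k-\nu_j\norm{h_k}^2
  &=\scp{h_k}{v_j^*-\nu_jw_j^*}\\
  &=(\eta_{k+1}^--\mu_j\xi_{k+1}^-)(\xi_{k+1}^--\nu_j\eta_{k+1}^-)
   -(\eta_k^++\mu_j\xi_k^+)(\xi_k^++\nu_j\eta_k^+)\\
  &>E_{k+1}^--E_k^+\ge0 .
\end{align*}
The strict inequality holds because the factors in Lemma~\ref{lem:section}(ii)
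are positive and $\mu'>\mu_j$, $\nu'>\nu_j$. For $k=0$ the second product is
absent, and the expression is again positive. So $c_k>0$ and
$\nu_j(\mu_j+\norm{h_k}^2/c_k)<1$ for all $k<n$. Every eigenvalue of the Hessian
of $f_j$ equals $\mu_j$ or one of the numbers $\mu_j+\norm{h_k}^2/c_k$, so $f_j$
has the prescribed moduli.

By construction, $v^*\in V\otimes\RR^q$ and $w^*\in V^\perp\otimes\RR^q$.
Lemma~\ref{lem:section}(i) gives $\nabla f_i(v_i^*)=w_i^*$ for $i\ne j$, and
$\nabla f_j(v_j^*)=\mu_jv_j^*+\sum_{k=0}^nh_k=w_j^*$. Thus~\eqref{eq:opt} holds.
Different sections use orthogonal channels, whence
\[
  \norm{v^*}^2+\norm{w^*}^2\le\sum_{k=1}^n\frac{5(E_k-E_{k-1})}{4t_k}
  =\sqrt{t_0}\sum_{k=1}^n\frac{\sqrt{t_k}-\sqrt{t_{k-1}}}{t_k}
  \le\sqrt{t_0}\sum_{k=1}^n\Bigl(\frac1{\sqrt{t_{k-1}}}-\frac1{\sqrt{t_k}}\Bigr)
  \le1 .
\]
In particular, the corresponding saddle-point lies in $X_0\times Y_0$, and
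\[
  \gap(x,y)\ge\mL(x,y^*)-\mL(x^*,y)
  =\sum_{i\le\ell}D_i(x_i)+\sum_{i>\ell}D_i^*(y_i).
\]
With $\lambda=\eta_1^-/\xi_1^-$, the functional $f_j$ is the sum of
$\frac\lambda2\scp{z}{e_1^-}^2$ and a convex function of the component of $z$
orthogonal to $e_1^-$. The conjugate splits in the same way, with $1/\lambda$ in
place of $\lambda$. For $z\perp e_1^-$ we obtain
$D_j(z)\ge\frac\lambda2(\xi_1^-)^2$ and $D_j^*(z)\ge\frac1{2\lambda}(\eta_1^-)^2$.
Both bounds equal
$\frac12\xi_1^-\eta_1^-\ge\frac12E_1^-=\frac12E_0=\frac65\eps$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le\frac1{24}$, let $N\ge0$ be an integer with
\[
  N<\frac{I_j(\eps)}{2500}-1,
\]
and let $q\ge2(N+2)^2$. For every method with $N$ evaluations of block $j$, there
is a problem with $q$ channels, convex quadratic functionals and the prescribed
moduli that satisfies~\eqref{eq:norm} and on which the output of the method has
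$\gap(x,y)>\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:levels}, we may use the construction with $n=N+1$. The
functionals~\eqref{eq:known} do not depend on the hidden parameters, so we can
give them to the method and choose the parameters while it runs. Since the $h_k$
are orthogonal,
\begin{equation}\label{eq:prox}
  (\id+\sigma\partial f_j)^{-1}(z)=\frac1{1+\sigma\mu_j}\Bigl[z-\sigma h_n
  -\sum_{k=0}^{n-1}\frac{\sigma\scp{h_k}{z}}
  {(1+\sigma\mu_j)c_k+\sigma\norm{h_k}^2}\,h_k\Bigr].
\end{equation}
We may assume that there are exactly $N$ query points $z^1,\dots,z^{n-1}$. Let
$z^n$ be the $j$-th block of the output. When $z^l$ is announced, put $k=n+1-l$
and choose $a_k$, $b_k$ such that $u_k^\circ\otimes a_k$ and
$u_k^\bullet\otimes b_k$ are orthogonal to $z^1,\dots,z^l$. This is possible
because each vector has to satisfy at most $n$ homogeneous linear conditions. At
this point $h_k,\dots,h_n$ are determined. If $l<n$, we answer the query
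by~\eqref{eq:prox} and~\eqref{eq:unknown}, omitting the terms with
$h_0,\dots,h_{k-1}$.

In the end, $z^l$ is orthogonal to $e_1^\pm,\dots,e_k^\pm$ and hence to
$h_0,\dots,h_{k-1}$. By~\eqref{eq:prox}, the same is true for its proximal point.
The omitted terms therefore vanish, and all answers are correct for the final
$f_j$. Finally, $z^n\perp e_1^-$, so Proposition~\ref{prop:hard} applies.
\end{proof}

\section{The three regimes and examples}\label{sec:ex}

For a fixed matrix, the growth of $I_j$ depends only on which moduli are positive.
Let
\[
  V_0=\{v\in V: v_i=0\text{ if }\mu_i>0\},\qquad
  W_0=\{w\in V^\perp: w_i=0\text{ if }\nu_i>0\}.
\]
Call block $j$ \emph{primally determined} if $v_j=0$ for all $v\in V_0$, and
\emph{dually determined} if $w_j=0$ for all $w\in W_0$. The first property says
that the argument of $f_j$ is a linear function of the arguments of the strongly
convex terms. The second says that its multiplier is a linear function of the
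multipliers of the smooth terms.

\begin{corollary}\label{cor:tri}
Fix a matrix $\mK$ and the moduli. Let $N_j(\eps)$ be the least number of
evaluations of block $j$ with which a deterministic method can guarantee
$\gap\le\eps$ for all problems satisfying~\eqref{eq:norm}, with any number of
channels. As $\eps\to0$,
\[
  N_j(\eps)=
  \begin{cases}
    \Theta(\log(1/\eps))&\text{if block $j$ is primally and dually determined},\\
    \Theta(1/\sqrt\eps)&\text{if it has exactly one of these properties},\\
    \Theta(1/\eps)&\text{if it has neither}.
  \end{cases}
\]
One run of (amDR) with $\pi_j=1/m$ attains these orders for all blocks.
\end{corollary}

\begin{proof}
If block $j$ is primally determined, the map $v\mapsto v_j$ on $V$ vanishes on the
kernel of the seminorm $(\sum_i\mu_i\norm{v_i}^2)^{1/2}$. As $\dim V<\infty$, it is
bounded by a multiple of this seminorm, so $\alpha_j$ lies between two positive
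constants on $]0,1]$. Otherwise some $v\in V_0$ has $\norm{v_j}=1$, and
$t\le\alpha_j(t)\le t\norm{v}^2$. The same alternative holds for $\beta_j$. In the
three cases, $\delta_j(t)$ is thus of order $1$, $\sqrt t$ and $t$. Integrate and
apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Two functionals}

Let $m=2$, so that $f_1=\mF$ and $f_2=\mG^*$. With
$s=\inf_{\norm{x}=1}\norm{\mK x}$ and $s_*=\inf_{\norm{y}=1}\norm{\mK^*y}$, we get
\begin{align*}
  \alpha_1(t)&=\mu_1+t+(\mu_2+t)s^2, &
  \beta_1(t)&=\nu_1+t+(\nu_2+t)\norm{\mK}^{-2},\\
  \alpha_2(t)&=\mu_2+t+(\mu_1+t)\norm{\mK}^{-2}, &
  \beta_2(t)&=\nu_2+t+(\nu_1+t)s_*^2 .
\end{align*}
The setting of \cite{BS} is $\mu_1=\gamma_1$, $\nu_2=\gamma_2$ and
$\mu_2=\nu_1=0$. Here both blocks are primally determined exactly if
$\gamma_1>0$, and dually determined exactly if $\gamma_2>0$. So the orders of the
three rates in \cite{BS} are optimal for every non-zero matrix $\mK$, although
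linear equations may be solved. If $\gamma_1,\gamma_2>0$, then
$I_j(\eps)\sim\norm{\mK}(\gamma_1\gamma_2)^{-1/2}\ln(1/\eps)$ for both blocks.

The two counts can nevertheless be far apart. Let $\gamma_1>0=\gamma_2$ and let
$\mK^*$ have a non-trivial kernel, as the discrete divergence does. Then
$I_2(\eps)\sim2\norm{\mK}/\sqrt{\gamma_1\eps}$, whereas
$I_1(\eps)\le2/\sqrt{\gamma_1\eps}$. If $\mF$ is also smooth, then $I_2$ keeps its
asymptotic behavior, while $I_1(\eps)\le(\mu_1\nu_1)^{-1/2}\ln(1/\eps)$.

\subsection{A model containing all three regimes}

Consider the recovery of a discrete image $u$ and an outlier component $s$ by
\[
  \min_{s,u,z}\ f_1(s)+f_2(u)+f_4(u+s)+f_5(\nabla u-z)+f_6(\mE z).
\]
The last two terms are coupled as in total generalized variation \cite{BKP}, with
a discrete gradient $\nabla$ and a symmetrized gradient $\mE$. We only use that
$\mE\nabla\ne0$. The data term $f_4$ is smooth and strongly convex, $f_2$ is
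strongly convex, and $f_1$, $f_5$, $f_6$ are merely convex. The variable $z$
carries the smooth functional $f_3=0$. Thus $\mu_2,\mu_4,\nu_3,\nu_4>0$ and all
other moduli vanish. One finds
\[
  V_0=\{(0,0,z,0,-z,\mE z): z\in H_3\},\qquad
  W_0=\{(0,-\nabla^*\mE^*y,0,0,\mE^*y,y): y\in H_6\}.
\]
By Corollary~\ref{cor:tri}, the terms $f_5$ and $f_6$ need $\Theta(1/\eps)$
evaluations. For this class, the contribution $\mO(1/k)$ in mixed rates such as
those of \cite{VP} therefore cannot be removed from the gap. In the same run,
$f_2$ needs $\Theta(1/\sqrt\eps)$ evaluations, and $f_1$ and $f_4$ need
$\Theta(\log(1/\eps))$. For $f_1$, this holds although the term itself is neither
smooth nor strongly convex.

\section{Summary and conclusions}\label{sec:sum}

The summands in the Douglas--Rachford estimate~\eqref{eq:bs} can be driven to zero
independently of each other. With step-sizes and rates taken from the effective
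moduli, one method is optimal for every block at the same time and for every
coupling matrix, up to a factor of order $m$ and an additive logarithm.
Table~\ref{tab:sum} lists the resulting orders.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Primally determined & Dually determined & $\delta_j(t)$ as $t\to0$ &
Evaluations of block $j$\\
\midrule
no & no & $\Theta(t)$ & $\Theta(1/\eps)$\\
yes & no & $\Theta(\sqrt t)$ & $\Theta(1/\sqrt\eps)$\\
no & yes & $\Theta(\sqrt t)$ & $\Theta(1/\sqrt\eps)$\\
yes & yes & $\Theta(1)$ & $\Theta(\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Optimal numbers of proximal evaluations for a fixed coupling matrix.}
\label{tab:sum}
\end{table}

The lower bound concerns deterministic methods, many channels and the whole class
of functionals with the given moduli. It does not exclude faster methods for a
particular functional such as the $\ell^1$-norm. We have not optimized the
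absolute constants and report no numerical experiments. The best dependence on $m$
in the simultaneous bound, the effect of randomization, and a choice of the rates
without knowledge of the moduli remain open.

\begin{thebibliography}{99}
\small

\bibitem{AH} Z.~Allen-Zhu and E.~Hazan. Optimal black-box reductions between
optimization objectives. \emph{Advances in Neural Information Processing Systems}
29, 2016.

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed
convex learning and optimization. \emph{Advances in Neural Information Processing
Systems} 28, 2015.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BKP} K.~Bredies, K.~Kunisch and T.~Pock. Total generalized variation.
\emph{SIAM J. Imaging Sci.} 3:492--526, 2010.

\bibitem{BS0} K.~Bredies and H.~Sun. Preconditioned Douglas--Rachford splitting
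methods for convex-concave saddle-point problems. \emph{SIAM J. Numer. Anal.}
53:421--444, 2015.

\bibitem{BS} K.~Bredies and H.~Sun. Accelerated Douglas--Rachford methods for the
solution of convex-concave saddle-point problems. arXiv:1604.06282, 2016.

\bibitem{CERS} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik and C.-B.
Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary
sampling and imaging applications. \emph{SIAM J. Optim.} 28:2783--2808, 2018.

\bibitem{CE} P.~L. Combettes and J.~Eckstein. Asynchronous block-iterative
primal-dual decomposition methods for monotone inclusions. \emph{Math. Program.}
168:645--672, 2018.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er
block-coordinate fixed point iterations with random sweeping. \emph{SIAM J.
Optim.} 25:1221--1248, 2015.

\bibitem{Fe} A.~Fettweis. Wave digital filters: theory and practice. \emph{Proc.
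IEEE} 74:270--327, 1986.

\bibitem{KB} D.~Kovalev and E.~Borodich. On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: lower bounds and
optimal algorithms. arXiv:2411.14601, 2024.

\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math.
Program.} 159:201--235, 2016.

\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two
nonlinear operators. \emph{SIAM J. Numer. Anal.} 16:964--979, 1979.

\bibitem{Ne} A.~S. Nemirovsky. Information-based complexity of linear operator
equations. \emph{J. Complexity} 8:153--175, 1992.

\bibitem{Ng} N.~T. Nguyen, I.~Dorofeev, I.~Podlipnova, Y.~Dorn and A.~Gasnikov.
Complexity of multiblock convex-concave saddle-point problems with general smooth
coupling. arXiv:2610.12656, 2026.

\bibitem{OV} D.~O'Connor and L.~Vandenberghe. Primal-dual decomposition by
operator splitting and applications to image deblurring. \emph{SIAM J. Imaging
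Sci.} 7:1724--1754, 2014.

\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods
for convex-concave bilinear saddle-point problems. \emph{Math. Program.}
185:1--35, 2021.

\bibitem{Sp} J.~E. Spingarn. Partial inverse of a monotone operator. \emph{Appl.
Math. Optim.} 10:247--265, 1983.

\bibitem{VP} T.~Valkonen and T.~Pock. Acceleration of the PDHGM on strongly convex
subspaces. arXiv:1511.06566, 2015.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing
composite objectives. \emph{Advances in Neural Information Processing Systems} 29,
2016.

\bibitem{ZHZ} Junyu Zhang, M.~Hong and S.~Zhang. On lower iteration complexity
bounds for the convex concave saddle point problems. \emph{Math. Program.}
194:901--935, 2022.

\bibitem{ZJ} Junhui Zhang and P.~Jaillet. Multi-timescale primal dual hybrid
gradient with application to distributed optimization. arXiv:2506.15387, 2025.

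\end{thebibliography}

\end{document}
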